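# Sharp Limits of the S-Variable Approach to Covariance Stabilization with Polytopic Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the Kronecker-lifted S-variable condition of Moussa and Peaucelle can be improved through the choice of its multiplier. The systems are linear and discrete-time, with $n$ states, i.i.d. zero-mean noise in the state matrix, and mean matrices in a polytope. The lifted condition has size $3n^2$ per vertex. We compare it with the classical common-covariance LMI, of size $2n$, through the covariance growth rates that they certify. With the best multiplier, the lifted rate is at most $3n^{1/6}$ times larger and at most $208n^{2/3}$ times smaller. Explicit systems with $\mathcal O(n)$ vertices show that both exponents are optimal. We also prove that no lifted Lyapunov matrix affine in the uncertain parameter certifies a rate below $1/\kappa$ times the rate under arbitrarily time-varying means. The constant $\kappa=4.257\ldots$ is optimal for this class of matrices. As a consequence, a robustly mean-square stable system with three states and two vertices fails the lifted condition for every multiplier.

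## 1. Introduction

Random parameters are usually described by estimated moments, so their mean is itself uncertain. In tube-based stochastic predictive control, one then needs a gain that keeps the error covariance bounded for every admissible mean. The covariance dynamics is linear, but its matrix is quadratic in both the gain and the mean.

Moussa and Peaucelle (2025) remove this nonlinearity by a descriptor representation and apply the S-variable approach (de Oliveira et al., 1999; Ebihara et al., 2015). Their condition has one Lyapunov matrix per vertex. It becomes a Linear Matrix Inequality (LMI) once a multiplier $N_0$ is fixed. For a known mean they observe that a suitable $N_0$ makes it exact, and they suggest heuristics for choosing $N_0$. This leaves open what the best $N_0$ can achieve on a polytope.

For a known mean, an exact design condition is given by Hosoe and Hagiwara (2019). Moussa et al. (2026) extend the lifted approach to input noise and assess its conservatism numerically. The closest quantitative results that we know concern switched systems. In dimension $d$, a common quadratic Lyapunov function approximates the joint spectral radius within $\sqrt d$ (Ando and Shih, 1998), and lifted versions are studied by Blondel and Nesterov (2005) and Parrilo and Jadbabaie (2008). On the lifted space $\mathbb R^{n^2}$ this gives a factor $n$. These bounds cover neither the descriptor multiplier nor a Lyapunov matrix that is valid only for constant parameters.

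Three results are proved here.

1. With its best multiplier, the lifted condition loses a factor $\Theta(n^{1/6})$ in the worst case against an LMI of size $2n$.
2. In the best case it gains a factor $\Theta(n^{2/3})$ over that LMI.
3. An affine lifted Lyapunov matrix exploits the constancy of the mean by at most the sharp factor $\kappa$.

The numerical constants in the first two results are not optimized, so these separations are asymptotic.

Section 2 defines the rates, and Section 3 recalls the conditions to be compared. Section 4 translates the lifted condition into norm inequalities. Section 5 proves the bounds, Section 6 constructs the examples, and Section 7 concludes.

### 1.1 Notation

The vectors $e_i$ form the standard basis, and $E_{ij}=e_ie_j^T$. We write $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ and $\{Q\}^{\mathcal S}=Q+Q^T$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\rho(\cdot)$ is the spectral radius. A norm is *Euclidean* if it comes from an inner product. A Hadamard matrix has entries $\pm1$ and orthogonal columns. One exists in every order $2^k$.

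## 2. Problem statement

The system under study is
$$x_{k+1}=\big(A(\theta)+\bar A(\xi_k)\big)x_k+B(\theta)u_k+w_k,\qquad x_k\in\mathbb R^n. \tag{1}$$
Here $(A(\theta),B(\theta))=\sum_{i=1}^L\theta_i(A^{(i)},B^{(i)})$, and $\theta$ is an unknown constant in the unit simplex. The following is assumed throughout.

**Assumption 1.** The sequences $\xi$ and $w$ are i.i.d. and mutually independent. The entries of $\bar A(\xi_k)$ and $w_k$ are square integrable with zero mean, and their laws do not depend on $\theta$.

For a gain $K$, put $F_\theta=A(\theta)+B(\theta)K$. The homogeneous part of the error covariance recursion, and its adjoint, are
$$\Phi_\theta Z=F_\theta ZF_\theta^T+\mathcal CZ,\qquad \Psi_\theta Y=F_\theta^TYF_\theta+\mathcal C^*Y,$$
where $\mathcal CZ=\mathbb E[\bar AZ\bar A^T]$ and $\mathcal C^*Y=\mathbb E[\bar A^TY\bar A]$. A subscript $i$ refers to vertex $i$. The matrix of $\Phi_\theta$ is $M(\theta)=F_\theta\otimes F_\theta+C$, with $C=\mathbb E[\bar A\otimes\bar A]$.

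Let $r$ be the rank of the covariance of $\operatorname{vec}\bar A$. Factoring this covariance gives $\mathcal CZ=\sum_{a=1}^rW_aZW_a^T$.

The true growth rates, for constant and for arbitrarily varying means, are
$$\rho_0=\max_\theta\rho(M(\theta)),\qquad 
\rho_{\rm tv}=\lim_{k\to\infty}\ \max_{\theta^1,\dots,\theta^k}\|M(\theta^k)\cdots M(\theta^1)\|_2^{1/k}.$$

**Definition 1.** The *rate certified* by a stability condition is the infimum of the $\gamma>0$ such that the condition holds for the scaled data $(F_i/\sqrt\gamma,\ \mathcal C/\gamma)$.

Our aim is to bound the rate certified by the lifted condition when its multiplier is free. The bounds of Section 5 hold for each $K$, and hence also after minimization over $K$.

## 3. Related background

The lifted condition (Moussa and Peaucelle, 2025, Corollary 1) asks for $X_i\succ0$ of size $n^2$, a matrix $S$, and $N_0\in\mathbb R^{3n^2\times2n^2}$ such that, with $T=KS$ and for all $i$,
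$$\begin{pmatrix}X_i&0&0\\0&-X_i&0\\0&0&0\end{pmatrix}\prec
\left\{\begin{pmatrix}-S\otimes I&0\\ C(S\otimes I)&I\otimes(A^{(i)}S+B^{(i)}T)\\ (A^{(i)}S+B^{(i)}T)\otimes I&-I\otimes S\end{pmatrix}N_0^T\right\}^{\mathcal S}. \tag{2}$$
Its certified rate, with $N_0$ unrestricted, is denoted $\rho_{\rm sv}$.

Put $V_i(Y)=\operatorname{vec}(Y)^TX_i\operatorname{vec}(Y)$ and $V_\theta=\sum_i\theta_iV_i$. Condition (2) implies
$$V_\theta(\Psi_\theta Y)\le V_\theta(Y)\quad\text{for all }\theta,\ Y. \tag{3}$$
The rate certified by the existence of positive definite forms $V_i$ satisfying (3) is denoted $\rho_{\rm aff}$. Thus $\rho_0\le\rho_{\rm aff}\le\rho_{\rm sv}$.

The classical mean-square inequality (see Boyd et al., 1994, Ch. 9), imposed at the vertices, asks for one $Z\succ0$ with $\Phi_iZ\prec Z$ for all $i$. With $T=KZ$, it is the LMI of size $2n$
$$\begin{pmatrix}Z-\mathcal CZ&A^{(i)}Z+B^{(i)}T\\ *&Z\end{pmatrix}\succ0. \tag{4}$$
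Its certified rate is denoted $\rho_{\rm cov}$. By convexity, $\rho_0\le\rho_{\rm cov}$.

We use four standard facts.

**(F1)** If $G$ maps an inner product space linearly onto $\mathbb R^d$, then $y\mapsto\inf\{\|u\|^2:Gu=y\}$ is a positive semidefinite quadratic form.

**(F2)** (Kubo and Ando, 1980.) The geometric mean of positive definite matrices satisfies $P\#Q=Q\#P$. If $G^TP'G\preceq a^2P$ and $G^TQ'G\preceq b^2Q$, with $a,b>0$, then $G^T(P'\#Q')G\preceq ab\,(P\#Q)$. We apply $\#$ to Euclidean norms through their Gram matrices.

**(F3)** (Schwarz inequality.) If $\mathcal DZ=\sum_aW_aZW_a^T$ and $\mathcal DI\preceq I$, then $\|\mathcal DZ\|_2\le\|Z\|_2$ and $(\mathcal DZ)^T\mathcal DZ\preceq\mathcal D(Z^TZ)$. Indeed, $\mathcal DZ=W(I\otimes Z)W^T$ with $\|W\|_2\le1$.

**(F4)** (Douglas, 1966.) If $GG^T\preceq HH^T$, then $G=HW$ for some $W$ with $\|W\|_2\le1$.

## 4. Norm characterization of the lifted condition

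Let $\eta=(Y_+,Y,\Pi)$ be a triple of $n\times n$ matrices, and evaluate (2) on its vectorization. The factor $\operatorname{diag}(S\otimes I,I\otimes S)$ can be absorbed into $N_0^T$. Hence (2) is feasible if and only if there are positive definite forms $V_i$ and linear maps $\ell_1,\ell_2$ such that, for all $i$ and all $\eta\ne0$,
$$V_i(Y_+)-V_i(Y)<Q_i(\eta):=\langle Y_+-\mathcal C^*Y-\Pi F_i,\ \ell_1\eta\rangle+\langle\Pi-F_i^TY,\ \ell_2\eta\rangle. \tag{5}$$
This inequality is affine in $(V_i,F_i)$, so it also holds with $\theta$ in place of $i$.

The Lyapunov matrices in (5) depend on the vertex. The next proposition shows that the common multiplier nevertheless produces a common norm.

**Proposition 1.** *If (2) is feasible, there is a Euclidean norm on $\mathbb R^{n\times n}$ such that*
$$\|\Psi_\theta Y\|\le5\|Y\|,\qquad \|(F_i-F_j)^TY(F_k-F_l)\|\le26\|Y\|$$
*for all $\theta,i,j,k,l$ and $Y$.*

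*Proof.* The form $R_\theta(\eta)=Q_\theta(\eta)+V_\theta(Y)$ is positive definite. Let $R_\theta(\cdot,\cdot)$ be its symmetric bilinear form.

Positivity on $Y=0$ shows that the maps $(Y_+,\Pi)\mapsto(\ell_1,\ell_2)(Y_+,0,\Pi)$ and $U\mapsto\ell_1(U,0,0)$ are injective, hence bijective. So there are linear maps $J,H,\Gamma$ for which
$$\eta_0Y=(JY,Y,HY),\qquad \eta_1U=(U,0,0),\qquad \eta_2P=(\Gamma P,0,P)$$
satisfy $\ell_1\eta_0=\ell_2\eta_0=0$ and $\ell_1\eta_2=0$. The positive definite forms
$$q_1(U)=R_\theta(\eta_1U)=\langle U,\ell_1\eta_1U\rangle,\qquad q_2(P)=R_\theta(\eta_2P)=\langle P,\ell_2\eta_2P\rangle$$
do not depend on $\theta$. Let $|Y|=\max_iV_i(Y)^{1/2}$. Evaluating (5) on the three families gives
$$|JY|\le|Y|,\qquad |U|^2\le q_1(U),\qquad |\Gamma P|^2\le q_2(P). \tag{6}$$

Define
$$\|Y\|^2=\inf\Big\{\sum_{j\ge0}5^j\big(q_1(U_j)+q_2(P_j)\big):\ Y=\sum_{j\ge0}J^j(U_j+\Gamma P_j)\Big\},$$
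where the sums are finite. By (6) and the Cauchy–Schwarz inequality, $|Y|^2\le\frac52\|Y\|^2$. By (F1), $\|\cdot\|$ is therefore a Euclidean norm.

Decompose one step of the dynamics as
$$\eta=(\Psi_\theta Y,\ Y,\ F_\theta^TY)=\eta_0Y+\eta_1U_\theta+\eta_2P_\theta,\qquad P_\theta=F_\theta^TY-HY.$$
The left factors of both inner products in (5) vanish at $\eta$, and the right factors vanish at $\eta_0Y$. It follows that $R_\theta(\eta)=R_\theta(\eta_0Y)=V_\theta(Y)$ and
$$2R_\theta(\eta,\eta_1U_\theta)=q_1(U_\theta),\qquad 2R_\theta(\eta_0Y,\eta_2P_\theta)=-q_2(P_\theta).$$
The Cauchy–Schwarz inequality for $R_\theta$ yields
$$q_1(U_\theta)\le4|Y|^2,\qquad q_2(P_\theta)\le4|Y|^2. \tag{7}$$
Since $\Psi_\theta Y=JY+U_\theta+\Gamma P_\theta$, we obtain $\|\Psi_\theta Y\|^2\le5\|Y\|^2+8|Y|^2\le25\|Y\|^2$.

For the second bound, let $P=(F_i-F_j)^TY$ and $U=P(F_k-F_l)$. The matrix $P$ is the difference of $P_\theta$ at two vertices, so (7) gives $q_2(P)^{1/2}\le4|Y|$. Moreover,
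$$q_1(U)=2(R_l-R_k)(\eta_1U,\eta_2P)\le4\,q_1(U)^{1/2}q_2(P)^{1/2}.$$
Hence $\|U\|\le q_1(U)^{1/2}\le16|Y|\le26\|Y\|$. ∎

In the other direction, a pair of norms produces a multiplier.

**Proposition 2.** *Suppose that two Euclidean norms on $\mathbb R^{n\times n}$ and constants $c\ge0$, $h,h'>0$ satisfy, for all $i$ and all matrices, either*
$$\|\mathcal C^*Y\|\le c\|Y\|,\qquad\|F_i^TY\|'\le h\|Y\|,\qquad\|\Pi F_i\|\le h'\|\Pi\|' \tag{8}$$
*or*
$$\|\mathcal CZ\|\le c\|Z\|,\qquad\|F_i\Pi\|\le h\|\Pi\|',\qquad\|ZF_i^T\|'\le h'\|Z\|. \tag{9}$$
*Then $\rho_{\rm sv}\le c+hh'$, and (2) is feasible if $c+hh'<1$.*

*Proof.* Passing to dual norms turns (9) into (8). By scaling the data, it suffices to treat $c+hh'<1$. Rescale $\|\cdot\|'$ so that $h=h'$.

Take $V_i=\|\cdot\|^2$. Choose $\ell_1,\ell_2$ so that $\langle\cdot,\ell_1\eta\rangle=2(\cdot,Y_+)$ and $\langle\cdot,\ell_2\eta\rangle=2(\cdot,\Pi)'$, in the inner products of the two norms. With $x=\|Y_+\|$, $y=\|Y\|$ and $z=\|\Pi\|'$,
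$$\begin{aligned}Q_i-x^2+y^2&\ge x^2+y^2+2z^2-2cxy-2hz(x+y)\\&=(1-c-h^2)(x^2+y^2)+c(x-y)^2+(z-hx)^2+(z-hy)^2.\end{aligned}$$
This is positive for $\eta\neq0$, which proves (5). ∎

## 5. Limits of the lifted condition

### 5.1 The largest loss

**Theorem 1.** *For every system (1) and every gain, $\rho_{\rm sv}\le3n^{1/6}\rho_{\rm cov}$.*

*Proof.* Scale the data so that (4) holds. The hypotheses of Proposition 2 are invariant under a change of state basis, so we may take $Z=I$. Then $\|F_i\|_2\le1$, and (F3) applies to every power $\mathcal C^j$.

Let $g^2=1+n^{1/3}$ and $\tau=\sum_{j\ge1}g^{-2j}=n^{-1/3}$. Define
$$\|Z\|_o^2=\sum_{j\ge0}g^{-2j}\|\mathcal C^jZ\|_F^2,\qquad 
\|\Pi\|_m^2=\sum_{j\ge0}g^{-2j}\operatorname{tr}\mathcal C^j(\Pi^T\Pi),$$
and, with finite sums,
$$\|Z\|_c^2=\inf\Big\{\sum_{j\ge0}\|U_j\|_F^2:\ Z=\sum_{j\ge0}g^{-j}\mathcal C^jU_j\Big\}.$$
Then $\|\cdot\|_c\le\|\cdot\|_F\le\|\cdot\|_o$, and $\mathcal C$ has norm at most $g$ for both $\|\cdot\|_o$ and $\|\cdot\|_c$.

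By (F3), $\|\mathcal C^jU\|_2\le\|U\|_F$ and $\|\mathcal C^jU\|_F\le\sqrt n\|U\|_F$. The Cauchy–Schwarz inequality then gives
$$\|Z\|_2^2\le(1+\tau)\|Z\|_c^2,\qquad \|Z\|_F^2\le(1+n\tau)\|Z\|_c^2.$$
In particular, all three norms are Euclidean. Right multiplication by $F_i^T$ satisfies
$$\|ZF_i^T\|_F\le\|Z\|_o,\qquad \|ZF_i^T\|_m^2\le\|Z\|_F^2+n\tau\|Z\|_2^2\le4n^{2/3}\|Z\|_c^2.$$
By (F3) and $F_i^TF_i\preceq I$, left multiplication by $F_i$ satisfies
$$\|F_i\Pi\|_c\le\|\Pi\|_F,\qquad \|F_i\Pi\|_o\le\|\Pi\|_m.$$

Let $\|\cdot\|$ be the geometric mean of $\|\cdot\|_o$ and $\|\cdot\|_c$. Let $\|\cdot\|'$ be that of $\|\cdot\|_F$ and $\|\cdot\|_m$. By (F2), condition (9) holds with $c=g$, $h=1$ and $h'=\sqrt2\,n^{1/6}$. Since $g\le\sqrt2\,n^{1/6}$, Proposition 2 gives the result. ∎

### 5.2 The largest gain

**Theorem 2.** *For every system (1) and every gain, $\rho_{\rm cov}\le208\,n^{2/3}\rho_{\rm sv}$.*

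*Proof.* Scale the data so that (2) holds, and take the norm of Proposition 1. Let $0<\gamma<\rho_{\rm cov}$. We turn the infeasibility of (4) at rate $\gamma$ into an eigenvalue, and then bound that eigenvalue.

*Step 1: the eigenvalue.* No $Z\succ0$ satisfies $\Phi_iZ\prec\gamma Z$ for all $i$. By separation, there are $Y_i\succeq0$ with $Y=\sum_iY_i\ne0$ and $\sum_i\Psi_iY_i\succeq\gamma Y$. Put $D_i=(F_i-F_1)^T$. Since $\Psi_iY_i\preceq2\Psi_1Y_i+2D_iY_iD_i^T$,
$$\tfrac\gamma2Y\preceq\Psi_1Y+\sum_iD_iY_iD_i^T.$$

Write $Y=\Lambda\Lambda^T$, with $\Lambda\in\mathbb R^{n\times s}$ of rank $s\le n$. Split the $Y_i$ into rank-one terms, repeating the $D_i$ as needed. Then $Y_i=\Lambda p_ip_i^T\Lambda^T$ with $\sum_ip_ip_i^T=I_s$. Write also $\Psi_1=\sum_{a=0}^rG_a(\cdot)G_a^T$. By (F4), there are $U_a\in\mathbb R^{s\times s}$ and $v_i\in\mathbb R^s$ with
$$\sqrt{\gamma/2}\,\Lambda=\sum_aG_a\Lambda U_a^T+\sum_iD_i\Lambda p_iv_i^T,\qquad \sum_aU_aU_a^T+\sum_iv_iv_i^T\preceq I_s.$$
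Thus $\sqrt{\gamma/2}$ is an eigenvalue of $\mathbf T_0+\mathbf T_1$, where
$$\mathbf T_0=\sum_aG_a\otimes U_a,\qquad \mathbf T_1=\sum_iD_i\otimes v_ip_i^T.$$

*Step 2: a submultiplicative bound.* Equip $\mathbb R^{ns\times ns}=\mathbb R^{n\times n}\otimes\mathbb R^{s\times s}$ with the Euclidean tensor product of $\|\cdot\|$ and $\|\cdot\|_F$. Define
$$\nu(\mathbf T)=\inf\big\{\|\Omega\|^{1/2}:\ \Omega\text{ linear},\ \ \Omega(P)\succeq\mathbf TP\mathbf T^T\text{ for all }P\succeq0\big\},$$
where $\|\Omega\|$ is the induced norm. Composing the maps $\Omega$ shows that $\nu$ is submultiplicative. It is subadditive because, for $0<t<1$ and $P\succeq0$,
$$(\mathbf T+\mathbf T')P(\mathbf T+\mathbf T')^T\preceq t^{-1}\mathbf TP\mathbf T^T+(1-t)^{-1}\mathbf T'P\mathbf T'^T.$$
Taking $P=I$ shows that $\|\mathbf T\|_F\le c_0\nu(\mathbf T)$, with $c_0$ independent of $\mathbf T$.

We need two estimates. The first is
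$$\nu(\mathbf T_1)^2\le26. \tag{10}$$
Indeed, $P\mapsto\mathbf T_1P\mathbf T_1^T$ is the composition of three maps:

- the isometry $W\mapsto(p_i^TWp_j)_{ij}$ on the second factor;
- the block-diagonal map with blocks $D_i(\cdot)D_j^T$, each of norm at most 26;
- the contraction $(w_{ij})\mapsto\sum_{i,j}w_{ij}v_iv_j^T$ on the second factor.

The second estimate holds for any finite families $G'_\alpha$ and $U'_\alpha$:
$$\nu\Big(\sum_\alpha G'_\alpha\otimes U'_\alpha\Big)^2\le s\,\|\Psi'\|\sum_\alpha\|U'_\alpha\|_F^2,\qquad \Psi'=\sum_\alpha G'_\alpha(\cdot)G_\alpha'^T. \tag{11}$$
To see this, write the argument of $\nu$ as $\sum_{\alpha,k,l}(U'_\alpha)_{kl}\,G'_\alpha\otimes E_{kl}$. By the Cauchy–Schwarz inequality, the map $\Omega=\big(\sum_\alpha\|U'_\alpha\|_F^2\big)\Psi'\otimes\mathcal E$ is admissible, where $\mathcal EW=\sum_{k,l}E_{kl}WE_{kl}^T=(\operatorname{tr}W)I_s$. The map $\mathcal E$ has norm $s$.

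*Step 3: blocks.* Call a product
$$\mathbf T=\mathbf T_0^{j_0}\mathbf T_1\mathbf T_0^{j_1}\cdots\mathbf T_1\mathbf T_0^{j_b},\qquad b\ge0,\quad j_0,\dots,j_b\ge1,$$
a *block*, and let $d=b+\sum_lj_l$ be its length. We claim that
$$\nu(\mathbf T)^2\le26^d\,s^{b+2}. \tag{12}$$

Expand $\mathbf T_0^j=\sum_{|\alpha|=j}G_\alpha\otimes U_\alpha$ over words $\alpha$ of length $j$. Then $\sum_\alpha G_\alpha(\cdot)G_\alpha^T=\Psi_1^j$ and $\sum_\alpha\|U_\alpha\|_F^2\le s$. For $b=0$, the claim follows from (11).

For $b\ge1$, fix the summation indices $i_1,\dots,i_b$ in the factors $\mathbf T_1$, and apply (11) to the remaining sum. Its map $\Psi'$ is a product of $d$ maps of the form $\Psi_1$ or $D_i(\cdot)D_i^T$, so $\|\Psi'\|\le26^d$. Its sum of squared Frobenius norms is the square of
$$k_0(i_1)\,k_1(i_1,i_2)\cdots k_{b-1}(i_{b-1},i_b)\,k_b(i_b),$$
where the nonnegative arrays $k_l$ are given by
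$$k_0(i)^2=\sum_{|\alpha|=j_0}\|U_\alpha v_i\|_2^2,\qquad k_b(i)^2=\sum_{|\alpha|=j_b}\|U_\alpha^Tp_i\|_2^2,$$
$$k_l(i,i')^2=\sum_{|\alpha|=j_l}(p_i^TU_\alpha v_{i'})^2\qquad(0<l<b).$$
Each of these $b+1$ arrays has Frobenius norm at most $\sqrt s$. The sum of the displayed product over $i_1,\dots,i_b$ is the matrix product $k_0^Tk_1\cdots k_b$, which is at most $s^{(b+1)/2}$. Subadditivity of $\nu$ now gives (12).

*Step 4: counting.* Take a word of length $N$ in $\mathbf T_0$ and $\mathbf T_1$. Remove the runs of $\mathbf T_1$ at its two ends, and the interior runs of $\mathbf T_1$ of length at least two. What remains is a list of blocks, with parameters $b_1,\dots,b_t$.

Block $l$ has length at least $2b_l+1$, and consecutive blocks are at least two letters apart. Hence
$$\sum_l(b_l+2)\le\tfrac23\sum_l(2b_l+3)\le\tfrac23(N+2).$$
By (10) and (12), the word satisfies $\nu^2\le26^Nn^{2(N+2)/3}$. Sum over the $2^N$ words and let $N\to\infty$. This gives
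$$\gamma/2\le\rho(\mathbf T_0+\mathbf T_1)^2\le104\,n^{2/3}.\qquad∎$$

**Remark 1.** Both gaps require many noise sources, because
$$\frac{\rho_{\rm cov}}{108(r+1)^2}\le\rho_{\rm sv}\le(r+1)\rho_{\rm cov}.$$
For the right inequality, use Frobenius norms in (9) in the basis where $Z=I$, in which $\|W_a\|_2\le1$. For the left one, the choice $\Omega=\Psi_1\otimes\big(U_a(\cdot)U_a^T\big)$ gives $\nu(G_a\otimes U_a)^2\le5$, so $\sqrt{\gamma/2}\le(r+1)\sqrt5+\sqrt{26}$. Without parametric noise, the lifting therefore changes the certified rate by at most an absolute factor.

### 5.3 Links with time-varying means

The next bound applies to every condition that implies (3), whatever its descriptor form or multipliers. Define
$$\mu=\min_{0<t<1}\frac{t^{-1/4}+t}{1-t},\qquad\kappa=\mu^2. \tag{13}$$
Substituting $t=u^{-4}$ and differentiating gives $\mu=5u/4$, where $u$ is the real root of $u^3-2u^2+3u-4$. Thus $\mu=2.063\ldots$ and $\kappa=4.257\ldots$

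**Theorem 3.** *For every system (1) and every gain, $\rho_{\rm tv}\le\kappa\rho_{\rm aff}\le\kappa\rho_{\rm sv}$.*

*Proof.* Scale the data so that (3) holds. On symmetric matrices, define
$$\varphi_\theta(Y)=\inf\{V_\theta(Y')^{1/2}:Y'\succeq Y\},\qquad \varphi=\sup_\theta\varphi_\theta.$$
Each $\varphi_\theta$ is sublinear and vanishes on negative semidefinite matrices. Since $\Psi_\theta$ preserves the semidefinite order, $\varphi_\theta(\Psi_\theta Y)\le\varphi_\theta(Y)$. On $Y\succeq0$, the function $\varphi$ lies between two positive multiples of $\operatorname{tr}Y$.

Fix $Y\succeq0$ with $\varphi(Y)\le1$, and fix $\theta,\theta'$. Choose a linear functional $\lambda\le\varphi_{\theta'}$ with equality at $\Psi_\theta Y$. It is nonnegative on positive semidefinite matrices. Put
$$\theta(t)=(1-t)\theta+t\theta',\qquad f(t)=\lambda(\Psi_{\theta(t)}Y).$$
For $0<t\le1$ we have $V_{\theta(t)}\ge tV_{\theta'}$, and therefore
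$$f(t)\le t^{-1/2}\varphi_{\theta(t)}(\Psi_{\theta(t)}Y)\le t^{-1/2}.$$

The polynomial $f$ has degree at most two. It is nonnegative on all of $\mathbb R$, because $F^TYF+\mathcal C^*Y\succeq0$ for every $F$. Hence $f(t)=\|v(t)\|_2^2$ for an affine map $v:\mathbb R\to\mathbb R^2$. The identity $(1-t)v(0)=v(t)-tv(1)$ gives
$$\sqrt{f(0)}\le\frac{t^{-1/4}+t}{1-t}\qquad(0<t<1).$$
So $\varphi_{\theta'}(\Psi_\theta Y)\le\kappa$ for all $\theta,\theta'$. By homogeneity, $\varphi(\Psi_\theta Y)\le\kappa\varphi(Y)$ for all $Y\succeq0$.

Any product $\Psi$ of $k$ maps $\Psi_\theta$ therefore satisfies $\operatorname{tr}\Psi I\le c_1\kappa^k$, with $c_1$ fixed. Write $\Psi=\sum_\alpha G_\alpha(\cdot)G_\alpha^T$. Its matrix has spectral norm at most $\sum_\alpha\|G_\alpha\|_F^2=\operatorname{tr}\Psi I$. Hence $\rho_{\rm tv}\le\kappa$. ∎

## 6. Examples and sharpness

In all the examples $B(\theta)=0$ and the mean matrices are Schur stable. The conclusions therefore hold for every gain.

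### 6.1 Attaining the loss

Let $n\ge2$, and take a Hadamard matrix of order $d$ with $n\le d<2n$. Let $\Sigma_k$ be the diagonal matrix formed by the first $n$ entries of its $k$th row. Let $\mathcal U$ consist of the $\Sigma_k$ and the $n$ cyclic shift matrices, including $I$.

The vertices are $\pm aU$ for $U\in\mathcal U$, where $0<a<1$. Thus $L\le6n$. The noise is $\bar A=\xi e_1^T$, with $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$.

**Proposition 3.** *This system satisfies $\rho_0=\rho_{\rm cov}=a^2+\sigma^2$ and $\rho_{\rm sv}^3\ge a^4\sigma^2\sqrt n/212$. In particular, $\rho_{\rm sv}\ge n^{1/6}\rho_{\rm cov}/12$ when $a^2=2\sigma^2$.*

*Proof.* Here $\mathcal CZ=\sigma^2Z_{11}I$. So $\Phi_iI=(a^2+\sigma^2)I$ at every vertex, which proves the first claim.

Suppose that (2) holds, and use the dual of the norm in Proposition 1. Each $2aU$ is a difference of vertices, and $0$ lies in the polytope. Hence, with $\beta=13/(2a^2)$,
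$$\|UZU'^T\|\le\beta\|Z\|\quad(U,U'\in\mathcal U),\qquad \sigma^2\|I\|\le5\|E_{11}\|.$$
The shifts give $\|E_{11}\|\le\beta\|E_{jj}\|$ for all $j$. The choice $(U,U')=(\Sigma_k,I)$ gives $\|\Sigma_k\|\le\beta\|I\|$. The norm is Euclidean and the Hadamard columns are orthogonal, so
$$n\|E_{11}\|^2\le\beta^2\sum_j\|E_{jj}\|^2=\frac{\beta^2}d\sum_k\|\Sigma_k\|^2\le\beta^4\|I\|^2\le\frac{25\beta^4}{\sigma^4}\|E_{11}\|^2.$$
Thus $a^4\sigma^2\sqrt n\le212$. Applying this to the scaled data proves the bound. ∎

For $a^2=1/2$, the system is stable exactly when $\sigma^2<1/2$, and (4) detects this. Condition (2) is infeasible for every $N_0$ once $\sigma^2>848/\sqrt n$. By Proposition 2 with Frobenius norms, it is feasible when $\sigma^2<1/(2\sqrt n)$. The maximal variance it can certify is therefore $\Theta(n^{-1/2})$.

### 6.2 Attaining the gain

Let $H=(h_1,\dots,h_q)$ be a Hadamard matrix of order $q$, and let $n=3q$. Partition all matrices into $3\times3$ blocks of size $q$.

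There are $2q$ vertices. At each of them $F_i^T$ has one nonzero block. This is either $E_{bb}$ in position $(2,1)$ or $e_bh_b^T$ in position $(3,2)$, for some $1\le b\le q$. The matrix $\bar A$ has independent $\mathcal N(0,1)$ entries in block $(3,1)$ and is zero elsewhere.

**Proposition 4.** *This system satisfies $\rho_{\rm cov}\ge q^{2/3}$ and $\rho_{\rm sv}\le1+\sqrt6$. In particular, $\rho_{\rm cov}\ge n^{2/3}\rho_{\rm sv}/8$.*

*Proof.* The only nonzero block of $\mathcal CZ$ is $(\operatorname{tr}Z_{11})I$, in position $(3,3)$. Suppose that $Z\succ0$ and $\Phi_iZ\prec\gamma Z$ for all $i$. Then, for all $b$,
$$\gamma Z_{33}\succeq(\operatorname{tr}Z_{11})I,\qquad \gamma h_b^TZ_{22}h_b\ge q^2(Z_{33})_{bb},\qquad \gamma(Z_{11})_{bb}\ge(Z_{22})_{bb}.$$
Take the trace of the first inequality and sum the others over $b$:
$$\gamma\operatorname{tr}Z_{33}\ge q\operatorname{tr}Z_{11},\qquad\gamma\operatorname{tr}Z_{22}\ge q\operatorname{tr}Z_{33},\qquad\gamma\operatorname{tr}Z_{11}\ge\operatorname{tr}Z_{22}.$$
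Multiplying these gives $\gamma^3\ge q^2$.

For the upper bound, let $P^d$ and $P^o$ be the diagonal and off-diagonal parts of $P\in\mathbb R^{q\times q}$, and let $t=\operatorname{tr}P/q$. Define the positive definite forms
$$\begin{aligned}
\phi_1(P)&=t^2+q^2\|P-tI\|_F^2,&\phi_2(P)&=\|P^d\|_F^2+q^2\|P^o\|_F^2,\\
\phi_3(P)&=(\operatorname{tr}P)^2+\phi_2(P),&\phi_4(P)&=\|(PH)^d\|_F^2+q^{-2}\|(PH)^o\|_F^2,\\
\phi_5(P)&=(\operatorname{tr}P)^2+q^{-2}\|P\|_F^2.
\end{aligned}$$
Using $P_{bb}^2\le2t^2+2(P_{bb}-t)^2$ and $Ph_be_b^T=PHE_{bb}$, we obtain
$$\phi_2(E_{bb}P)\le2\phi_1(P),\qquad \phi_3(PE_{bb})\le2\phi_2(P),$$
$$\phi_5(Ph_be_b^T)\le2\phi_4(P),\qquad \phi_1\big((\operatorname{tr}P)I\big)\le\phi_5(P).$$
Since $|h_b^TPh_b|\le|\operatorname{tr}P|+q\|P^o\|_F$, we also have
$$\phi_4(e_bh_b^TP)\le(h_b^TPh_b)^2+\|P\|_F^2\le3\phi_3(P).$$

Now put
$$\begin{aligned}\|Y\|^2&=\phi_1(Y_{11})+\phi_3(Y_{22})+\phi_5(Y_{33})+\sum_{j\ne k}q^{-j-k}\|Y_{jk}\|_F^2,\\
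\|\Pi\|'^2&=\phi_2(\Pi_{21})+\phi_4(\Pi_{32})+\sum_{j\ne k+1}q^{-j-k}\|\Pi_{jk}\|_F^2.\end{aligned}$$
The five inequalities above control the cycle $Y_{11}\to\Pi_{21}\to Y_{22}\to\Pi_{32}\to Y_{33}\to Y_{11}$.

The two multiplications in (8) map the blocks in each sum to blocks in the other sum, or to zero. Such a step raises $j+k$ by one and multiplies the squared Frobenius norm by at most $q$. Hence (8) holds with $c=1$, $h=\sqrt3$ and $h'=\sqrt2$. ∎

### 6.3 Attaining the constant $\kappa$

**Proposition 5.** *Over all systems (1) with $\rho_{\rm aff}>0$, in all dimensions,*
$$\sup\frac{\rho_{\rm tv}}{\rho_{\rm aff}}=\kappa,\qquad 4\le\sup\frac{\rho_{\rm tv}}{\rho_{\rm sv}}\le\kappa.$$

*Proof.* Theorem 3 gives the upper bounds. For the lower bounds, take $L=n-1$ and
$$F_i^T=\sum_{p=1}^{n-1}a_{ip}E_{p+1,p},\qquad \bar A=\xi E_{n1},\qquad\xi\sim\mathcal N(0,\sigma^2).$$
Then $\mathcal C^*Y=\sigma^2Y_{nn}E_{11}$. Applying $\Psi_1,\dots,\Psi_{n-1},\Psi_1$ in turn to $E_{11}$ shows that
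$$\rho_{\rm tv}^n\ge\sigma^2\prod_pa_{pp}^2. \tag{14}$$
Fix $0<\varepsilon<1$.

*Affine Lyapunov matrices.* Let $a_{ip}$ equal $-1$, $\mu$, $0$ for $p<i$, $p=i$, $p>i$, respectively. Take $\sigma^4=\varepsilon/(1+\varepsilon)$ and
$$V_i(Y)=\sum_p(\mathbf 1_{p\le i}+\varepsilon)Y_{pp}^2+\sum_{p\ne p'}9^{-p-p'}Y_{pp'}^2.$$
The second sum does not increase under $\Psi_\theta$, since $\mu<3$.

For $p<n$, write $\omega=\sum_{i\ge p}\theta_i$ and $t\omega=\sum_{i>p}\theta_i$, with $t\in[0,1]$. The $p$th weight of $F_\theta^T$ is $a=\omega\big(\mu(1-t)-t\big)$. By (13), $a^4t\le1$. Also $a^4\le\mu^4\omega$. Therefore
$$a^4(t\omega+\varepsilon)\le(1+\mu^4\varepsilon)(\omega+\varepsilon),$$
which controls the transition from $Y_{pp}$ to $Y_{p+1,p+1}$. The choice of $\sigma$ controls the transition from $Y_{nn}$ to $Y_{11}$. Thus $\rho_{\rm aff}^2\le1+\mu^4\varepsilon$. Let $n\to\infty$ in (14), and then let $\varepsilon\to0$.

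*The lifted condition.* The quadratic form in $(x,y,z)$
$$(x-az)(x-z)+(z-ay)(z-y)+\omega y^2-\omega'x^2 \tag{15}$$
is affine in $(a,\omega,\omega')$. At $(-1,1,1)$, $(2,1,0)$ and $(1,0,0)$ it equals, respectively,
$$0,\qquad (x-\tfrac32z)^2+\tfrac34(z-2y)^2,\qquad (x-z)^2+(z-y)^2.$$
At $\big(1,\frac1{3p},\frac1{3p+3}\big)$ it is positive definite, because
$$x^2\le(3p+2)\Big((x-z)^2+(z-y)^2+\frac{y^2}{3p}\Big).$$

Let $\hat a_{ip}$ equal $-1$, $2$, $1$ for $p<i$, $p=i$, $p>i$, respectively. Take
$$a_{ip}=(1-\varepsilon)\hat a_{ip}+\varepsilon,\qquad \omega_{ip}=(1-\varepsilon)\mathbf 1_{p\le i}+\frac{\varepsilon}{3p},\qquad\sigma^4=\frac{\varepsilon}{4n}.$$
Define $V_i$ as before, with diagonal weights $\omega_{ip}$. We choose the multipliers so that (5) splits over disjoint groups of variables.

- For $(x,y,z)=\big((Y_+)_{p+1,p+1},\,Y_{pp},\,\Pi_{p+1,p}\big)$, the multipliers $x-z$ and $z-y$ give the form (15) at $(a_{ip},\omega_{ip},\omega_{i,p+1})$. By the four cases above, it is positive definite.
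- For $(x,y)=\big((Y_+)_{11},Y_{nn}\big)$, the multiplier $2x$ gives a form at least $(x-\sigma^2y)^2+(\omega_{in}-\sigma^4)y^2$. This is positive definite.
- The remaining entries form a subsystem without noise. The construction of Proposition 2 applies to it, with weights $9^{-p-p'}$ in both squared norms, $c=0$ and $h=h'=2/3$.

Hence $\rho_{\rm sv}\le1$. The lower bound on $\rho_{\rm tv}$ given by (14) tends to $(2-\varepsilon)^2$ as $n\to\infty$. ∎

### 6.4 A three-state example

Let $n=3$, $L=2$ and
$$A(\theta)=2.1\begin{pmatrix}0&\theta_1&0\\ \theta_2&0&\theta_1\\0&-\theta_2&0\end{pmatrix},$$
and let $\bar A$ have independent $\mathcal N(0,\sigma^2)$ entries. Then $F_\theta^3=0$ for all $\theta$. The matrix $Z_\theta=\sum_{k=0}^2F_\theta^k(F_\theta^k)^T$ satisfies
$$\Phi_\theta Z_\theta=Z_\theta-(1-\sigma^2\operatorname{tr}Z_\theta)I,\qquad \operatorname{tr}Z_\theta\le3+2(2.1)^2+(2.1)^4<32.$$
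So the system is robustly mean-square stable for $\sigma^2\le1/32$.

However, $F_1F_2e_1=4.41\,e_1$, so $\rho_{\rm tv}\ge4.41>\kappa$. By Theorem 3, neither (2) nor (3) has a solution, for any multiplier and any variance. For $\sigma=0$ we have $\rho_0=0$ and $\rho_{\rm aff}>1$. Thus no finite factor bounds the conservatism with respect to $\rho_0$.

## 7. Conclusion

For systems with i.i.d. noise in the state matrix and a polytopic mean, the lifted S-variable condition with its best multiplier satisfies
$$\tfrac1{208}\,n^{-2/3}\rho_{\rm cov}\le\rho_{\rm sv}\le3n^{1/6}\rho_{\rm cov},$$
and both exponents are attained. Neither condition dominates the other, so the LMI of size $2n$ is worth solving alongside the lifted one. Certifying a rate below $\rho_{\rm tv}/\kappa$ requires a lifted Lyapunov matrix that is not affine in $\theta$. The best constants in Theorems 1 and 2, and the exact value of $\sup\rho_{\rm tv}/\rho_{\rm sv}$ within $[4,\kappa]$, are not determined here.
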